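# Metric Subregularity of Conic Inequalities with Arbitrary Range Spaces and Characterizations of Asplund Spaces with Asplund Duals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual conditions for metric subregularity in terms of Fréchet coderivatives are usually proved when both the domain and the range are Asplund spaces. This excludes constraints with values in $C[0,1]$, $L^1[0,1]$ or $\ell_\infty$.

We determine all pairs of Banach spaces $(\mathbb X,\mathbb Y)$ for which these conditions hold for conic inequalities given by a closed convex cone in $\mathbb Y$ and a locally Lipschitz mapping on a closed subset of $\mathbb X$. For $\mathbb Y\ne\{0\}$, metric subregularity implies the fuzzy basic constraint qualification (**BCQ**) for all such inequalities if and only if $\mathbb X$ is Asplund and at least one of $\mathbb X^*$ and $\mathbb Y$ is Asplund. The same condition is necessary and sufficient for the Fréchet coderivative criterion for metric regularity. In particular, no assumption on the range is needed when $\mathbb X$ is reflexive, whereas for $\mathbb X=c_0$ the range must be Asplund. The main tool is a local minimax theorem for compact convex families of nonconvex Lipschitz functions.

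As applications, we obtain multiplier rules for arbitrary range spaces, and we characterize Asplund spaces with Asplund duals by the existence of approximate Lagrange measures for infinite systems of inequalities.

## 1 Introduction

The purpose of this paper is to decide in which Banach spaces the metric subregularity of a Lipschitz conic inequality yields dual conditions in terms of Fréchet normal cones and coderivatives.

Let $\mathbb X,\mathbb Y$ be Banach spaces, $K\subseteq\mathbb Y$ a closed convex cone, and $f$ a locally Lipschitz mapping from a closed subset of $\mathbb X$ into $\mathbb Y$. The conic inequality $f(x)\le_K0$ has the solution set $\mathbf S_K(f):=\{x:f(x)\in-K\}$. It is *metrically subregular* at $\bar x\in\mathbf S_K(f)$ if there are $\tau,\delta>0$ such that

$$
\mathbf d(x,\mathbf S_K(f))\le\tau\,\mathbf d(f(x),-K)\quad\text{for all }x\in\mathbf B(\bar x,\delta)\cap{\rm dom}(f).\tag{1.1}
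$$

This is the metric subregularity of the multifunction $F:=f+K$ at $(\bar x,0)$. We refer to [7, 12] for the role of this property in variational analysis.

A basic use of (1.1) is to represent normals to the solution set by multipliers. For convex systems this leads to the **BCQ**, studied by Lewis and Pang [10] and by Zheng and Ng [21]. For nonconvex systems, Wei, Théra and Yao [20, Theorems 3.2 and 3.5] showed that metric subregularity of a closed multifunction between Asplund spaces implies

$$
\widehat{\mathbf N}(F^{-1}(0),\bar x)\subseteq\bigcup\big\{\widehat D^*F(u,v)(\mathbb Y^*):(u,v)\in{\rm gph}(F)\cap\mathbf B((\bar x,0),\varepsilon)\big\}+\varepsilon\mathbf B_{\mathbb X^*}\tag{1.2}
$$

for every $\varepsilon>0$. They also related this implication to the Asplund property of $\mathbb X$.

The assumption on $\mathbb Y$ is a serious restriction. One motivating example in [20] is the cone of nonnegative functions in $C(T)$, yet $C[0,1]$ is not Asplund. Pointwise state constraints and constraints with values in $L^1$ or $L^\infty$ are excluded too, even if $\mathbb X$ is a Hilbert space.

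The closest work on arbitrary range spaces is that of Mordukhovich and Nghia [14]. For Lipschitz mappings on Asplund spaces, they obtained fuzzy estimates in which the error lies in a weak$^*$ neighbourhood of the origin. Such an estimate controls the norm of the error when $\dim\mathbb X<\infty$. In infinite dimensions it does not, so it gives neither (1.2) nor the coderivative criterion for metric regularity. There are also subdifferential estimates for general suprema, due to Mordukhovich and Nghia [13] and Pérez-Aros [17]. They combine subgradients of individual constraints at different points, and so do not produce an element of a coderivative of $F$.

Our main result (Theorem 3.3) identifies the exact requirement on the spaces:

$$
\mathbb X\text{ is Asplund, and at least one of }\mathbb X^*\text{ and }\mathbb Y\text{ is Asplund.}\tag{A}
$$

For $\mathbb Y\neq\{0\}$, condition (A) holds if and only if (1.1) always implies (1.2). It is also equivalent to the validity of the Fréchet coderivative criterion for metric regularity of all the multifunctions $f+K$. Sufficiency is known when $\mathbb X$ and $\mathbb Y$ are both Asplund [12, 20]. The new facts are that the Asplund property of the range can be replaced by that of the *dual of the domain*, and that no weaker assumption on the domain can replace it.

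The usual proof applies the fuzzy sum rule in $\mathbb X\times\mathbb Y$, which is impossible here. We use instead a local minimax theorem (Theorem 3.1). If $\mathbb X$ and $\mathbb X^*$ are Asplund and each member of a compact convex family of equi-Lipschitz functions can be decreased at rate $c$ from every point, then so can their maximum.

Several earlier ideas enter the proofs. That random paths must concentrate at some scale is suggested by the Markov convexity of Lee, Naor and Peres [9]. Combining a minimal compact convex set with a small slice goes back to Namioka and Asplund [15]. The counterexamples use Stegall's construction [19] and a variant of the $\ell_1$-trees of [8]. Embedding trees by means of triangular or biorthogonal systems is an idea from [3, 1]; see also [16] for embeddings into nonseparable duals.

Section 2 collects notation and known results. Section 3 contains the minimax theorem, a fuzzy chain rule and the main characterization. Section 4 gives applications to multiplier rules and infinite systems of inequalities.

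## 2 Notation, definitions and background material

All Banach spaces are real, and products carry the sum norm. The closed unit ball of $\mathbb X$ is $\mathbf B_{\mathbb X}$. In a metric space, $\mathbf B(x,r)$ and $\mathbf B[x,r]$ are the open and closed balls, and $\mathbf d(x,S)$ is the distance from $x$ to $S$.

**Slopes and subdifferentials.** Let $h$ be a function on a metric space $(M,d)$, finite at $u$. Its *slope* $|\nabla h|(u)$ is the infimum of those $c\ge0$ for which $u$ is a local minimizer of $h+c\,d(\cdot,u)$. Adding a function that is $\ell$-Lipschitz on ${\rm dom}(h)$ near $u$ changes the slope by at most $\ell$.

On a Banach space, the Fréchet subdifferential is

$$
\widehat\partial h(u)=\{x^*:|\nabla(h-x^*)|(u)=0\}.
$$

Hence $\|x^*\|\ge|\nabla h|(u)$ for all $x^*\in\widehat\partial h(u)$. For a continuous convex function $g$ on $\mathbb Y$ and $\varepsilon\ge0$, the set

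$$
\partial_\varepsilon g(y):=\{y^*:\langle y^*,z-y\rangle\le g(z)-g(y)+\varepsilon\ \text{ for all }z\}
$$

is nonempty, convex and weak$^*$ compact. We write $\partial g:=\partial_0g$.

**Normal cones and coderivatives.** The Fréchet normal cone $\widehat{\mathbf N}(S,x)$ is the Fréchet subdifferential of the indicator function of $S$. By [12, Corollary 1.96],

$$
\widehat{\mathbf N}(S,x)\cap\mathbf B_{\mathbb X^*}=\widehat\partial\,\mathbf d(\cdot,S)(x),\qquad x\in S.\tag{2.1}
$$

The Fréchet coderivative of $F:\mathbb X\rightrightarrows\mathbb Y$ is

$$
\widehat D^*F(u,v)(y^*):=\{u^*:(u^*,-y^*)\in\widehat{\mathbf N}({\rm gph}(F),(u,v))\}.
$$

The limiting normal cone $\mathbf N$ and coderivative $D^*$ are those of [12]. The cone $\mathbf N(S,x)$ contains all weak$^*$ limits of sequences $x_n^*\in\widehat{\mathbf N}(S,x_n)$ with $x_n\to x$. It consists of these limits if $S$ is closed and the space is Asplund.

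A multifunction $F$ is *metrically regular* at $(\bar x,\bar y)\in{\rm gph}(F)$ with constant $\tau$ if $\mathbf d(x,F^{-1}(y))\le\tau\mathbf d(y,F(x))$ for all $(x,y)$ near $(\bar x,\bar y)$.

**Asplund spaces.** A Banach space is Asplund if continuous convex functions on it are densely Fréchet differentiable; equivalently, its separable subspaces have separable duals. We use the following facts from [4, 18].

- The class is stable under isomorphisms, closed subspaces, quotients and finite products.
- A separable Asplund space has an equivalent norm whose square is $C^1$.
- A non-Asplund space has an equivalent norm that is nowhere Fréchet differentiable.

Reflexive spaces and the James space are Asplund spaces with Asplund duals. The space $c_0$ is Asplund, but its dual is not.

**Conic inequalities.** Let ${\rm Lip}(\mathbb X,\mathbb Y)$ be the set of locally Lipschitz mappings into $\mathbb Y$ defined on nonempty closed subsets of $\mathbb X$. For such an $f$, the functions $g\circ f$ and $\langle y^*,f\rangle$ are set equal to $+\infty$ outside ${\rm dom}(f)$, also when $y^*=0$. The multifunction $f+K$ is empty there. The dual cone of $K$ is $K^+:=\{y^*:\langle y^*,k\rangle\ge0\ \text{for all }k\in K\}$.

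Besides Ekeland's variational principle, we need five known results.

**Lemma 2.1** (Fuzzy sum rule; [5], [12, Theorem 2.33]). *Let $\mathbb X$ be Asplund, $\varphi_1$ lower semicontinuous and finite at $x$, and $\varphi_2$ Lipschitz near $x$. If $x$ is a local minimizer of $\varphi_1+\varphi_2$, then for each $\varepsilon>0$ there are $x_1,x_2\in\mathbf B(x,\varepsilon)$ with*

$$
0\in\widehat\partial\varphi_1(x_1)+\widehat\partial\varphi_2(x_2)+\varepsilon\mathbf B_{\mathbb X^*}.
$$

*In particular, if $|\nabla(\varphi_1-x^*)|(x)<c$, then there are $u$ arbitrarily close to $x$ and $u^*\in\widehat\partial\varphi_1(u)$ with $\|u^*-x^*\|<c$.*

**Lemma 2.2** (Brøndsted–Rockafellar; see [18]). *Let $K$ be a closed convex cone in a Banach space and $\eta>0$. If $k_0\in K$, $y_0^*\in K^+$ and $\langle y_0^*,k_0\rangle\le\eta^2$, then there are $k\in K$ and $y^*\in K^+$ with $\langle y^*,k\rangle=0$, $\|k-k_0\|\le\eta$ and $\|y^*-y_0^*\|\le\eta$.*

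**Lemma 2.3** (Minimax theorem [6]). *Let $A$ be a nonempty compact convex subset of a Hausdorff locally convex space and $B$ a nonempty convex set. If $\varphi:A\times B\to\mathbb R$ is affine in each variable and continuous in the first, then $\inf_B\max_A\varphi=\sup_A\inf_B\varphi$.*

**Lemma 2.4** (Stegall [19]). *Suppose $\mathbb Y$ is not Asplund, and let $\varepsilon>0$. There are nonempty sets $\Delta_s\subseteq\mathbf B_{\mathbb Y^*}$ and vectors $x_s\in(1+\varepsilon)\mathbf B_{\mathbb Y}$, indexed by finite binary words, such that $\Delta_{s0}$ and $\Delta_{s1}$ are disjoint subsets of $\Delta_s$ and*

$$
|\langle y^*,x_s\rangle-\mathbf 1_{\Delta_s}(y^*)|\le\varepsilon\quad\text{for all }s\text{ and all }y^*\in\Delta_\emptyset.
$$

Stegall proves this for separable spaces with nonseparable dual. The stated form follows by Hahn–Banach extension.

**Lemma 2.5** (Lindenstrauss [11]; see [2, Chapter 1]). *Every Lipschitz mapping from a subset of a metric space into $C[0,1]$ has a Lipschitz extension to the whole space.*

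We close the section with the usual scalarization formula.

**Lemma 2.6.** *Let $f\in{\rm Lip}(\mathbb X,\mathbb Y)$, let $K$ be a closed convex cone, and let $F:=f+K$, $u\in{\rm dom}(f)$ and $k\in K$. Then $u^*\in\widehat D^*F(u,f(u)+k)(y^*)$ if and only if*

$$
y^*\in K^+,\qquad\langle y^*,k\rangle=0,\qquad u^*\in\widehat\partial\langle y^*,f\rangle(u).
$$

*Proof.* The map $(x,k')\mapsto(x,f(x)+k')$ is a locally bi-Lipschitz bijection from ${\rm dom}(f)\times K$ onto ${\rm gph}(F)$. The coderivative inclusion therefore means that

$$
\langle u^*,x-u\rangle-\langle y^*,f(x)-f(u)\rangle-\langle y^*,k'-k\rangle\le o(\|x-u\|+\|k'-k\|)
$$

on this product. The variables separate. The condition in $x$ says that $u^*\in\widehat\partial\langle y^*,f\rangle(u)$, and the condition in $k'$ says that $-y^*$ is normal to $K$ at $k$. ∎

## 3 Metric Subregularity and Fuzzy BCQ of Conic Inequalities in Banach Spaces

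In this section we prove the dual conditions under (A), and then construct counterexamples for all other pairs of spaces.

**Definition 3.1.** The inequality $f(x)\le_K0$ satisfies the *fuzzy* **BCQ** at $\bar x\in\mathbf S_K(f)$ if (1.2) holds for $F=f+K$ and every $\varepsilon>0$.

The positive results rest on the following theorem, in which neither the functions nor their domain need be convex.

**Theorem 3.1** (Local minimax theorem). *Let $\mathbb V$ be a Banach space such that $\mathbb V$ and $\mathbb V^*$ are Asplund. Let $(M,d)$ be a complete metric space and $j:M\to\mathbb V$ a Lipschitz mapping. Let $\mathcal H$ be a nonempty convex set of real functions on $M$, compact for pointwise convergence, such that*

$$
|h(x)-h(x')|\le\|j(x)-j(x')\|\qquad(h\in\mathcal H,\ x,x'\in M).\tag{3.1}
$$

*Put $\psi:=\max_{h\in\mathcal H}h$, and let $\bar x\in M$ and $c,R>0$. If $|\nabla h|(u)\ge c$ for all $h\in\mathcal H$ and $u\in\mathbf B(\bar x,R)$, then*

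$$
\inf_{\mathbf B[\bar x,R]}\psi\le\psi(\bar x)-cR.
$$

*Proof.* The ordinary minimax theorem gives random moves that decrease every $h$ in expectation. Such a move also decreases $\psi$ if its image under $j$ is concentrated near one point. We obtain enough concentrated moves from a minimal set of mean velocities.

Write $\mathsf E$ for integration over $[0,1]$, and put

$$
\mathcal P:=\{(u,r)\in M\times(0,R]:d(\bar x,u)+r\le R\}.
$$

A *trial* at $(u,r)\in\mathcal P$ is a finitely valued Borel map $\xi:[0,1]\to\mathbf B[u,r]$. Call it *$\eta$-admissible* if

$$
\mathsf Eh(\xi)\le h(u)-(c-\eta)r\quad\text{for all }h\in\mathcal H.
$$

*Step 1: Admissible trials and reductions.* Let $(u,r)\in\mathcal P$ and $h\in\mathcal H$. Then $\inf_{\mathbf B[u,r]}h\le h(u)-cr$. Otherwise $h(u)<\inf_{\mathbf B[u,r]}h+c'r'$ for some positive $c'<c$ and $r'<r$, and Ekeland's principle gives a point of $\mathbf B[u,r']$ where the slope is at most $c'$.

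Apply Lemma 2.3 to $(h,\nu)\mapsto\int h\,d\nu-h(u)$, where $\nu$ runs over the finitely supported probability measures on $\mathbf B[u,r]$. We obtain:

$$
\text{for all }(u,r)\in\mathcal P\text{ and }\eta>0\text{ there is an }\eta\text{-admissible trial at }(u,r).\tag{3.2}
$$

From now on we use (3.2) in place of the slope assumption.

We may assume that $M$ is separable. Indeed, by induction there is a countable set $D\ni\bar x$ such that the trials in (3.2) can be taken with values in $D$ whenever $u\in D$ and $r,\eta$ are rational. Let $(u,r)\in\mathcal P$ with $u\in\overline D$. For small $\varepsilon>0$, take $u'\in D$ with $d(u,u')<\varepsilon$ and a rational $r'\in(r-2\varepsilon,r-\varepsilon)$. Then $(u',r')\in\mathcal P$, and trials at $(u',r')$ are trials at $(u,r)$. Since $\mathcal H$ is equi-Lipschitz, (3.2) holds in $\overline D$.

Next replace $j$ by $(j,\psi)$, and $\mathbb V$ by the closed span of the range of this map in $\mathbb V\times\mathbb R$. The new space is separable and Asplund. Its dual is a quotient of an Asplund space, so it is Asplund too. Passing to a larger equivalent norm preserves (3.1). We may thus assume that $\|\cdot\|^2$ is $C^1$ on $\mathbb V$ and that

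$$
\psi=\langle e^*,j\rangle\quad\text{for some }e^*\in\mathbb V^*.
$$

Let $L$ be a Lipschitz constant of $j$.

*Step 2: A minimal set of velocities.* The *mean velocity* of a trial $\xi$ at $(u,r)$ is

$$
b(\xi):=\frac{\mathsf Ej(\xi)-j(u)}r\in L\mathbf B_{\mathbb V}.
$$

Let $V_\eta(u,r)$ be the set of mean velocities of $\eta$-admissible trials. It is nonempty by (3.2), and convex because distributions can be mixed. Hence

$$
W(u,r):=\bigcap_{\eta>0}\overline{V_\eta(u,r)}^{\,w^*}\subseteq L\mathbf B_{\mathbb V^{**}}
$$

is nonempty, convex and weak$^*$ compact. By compactness and Zorn's lemma, there is a minimal weak$^*$ compact convex set $C\subseteq L\mathbf B_{\mathbb V^{**}}$ that meets $W(u,r)$ for every $(u,r)\in\mathcal P$.

The function $\sigma(q):=\max_{w\in C}\langle w,q\rangle$ is convex and $L$-Lipschitz on the Asplund space $\mathbb V^*$. Fix a point $p$ at which it has a Fréchet derivative $w_0$. Any maximizer of $p$ on $C$ is a subgradient of $\sigma$ at $p$, so $w_0\in C$ and $\sigma(p)=\langle w_0,p\rangle$.

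Fix $\delta>0$. Choose $\Lambda>0$ such that $\sigma(p+q)\le\sigma(p)+\langle w_0,q\rangle+\delta\|q\|$ whenever $\|q\|\le1/\Lambda$. For such $q$ and $w\in C$ we get

$$
\langle w-w_0,q\rangle\le\langle w_0-w,p\rangle+\delta/\Lambda.
$$

Taking the supremum over $q$ gives

$$
\|w-w_0\|\le\delta+\Lambda\langle w_0-w,p\rangle\qquad(w\in C).\tag{3.3}
$$

*Step 3: Trials with controlled spread.* We claim that for every $(u,r)\in\mathcal P$, $\eta>0$ and finite set $A\subseteq\mathbb V^*$, there is an $\eta$-admissible trial $\xi$ at $(u,r)$ such that

$$
\langle q,b(\xi)\rangle\le\sigma(q)+\eta\qquad(q\in A)\tag{3.4}
$$

and

$$
\frac1r\,\mathsf E\|j(\xi)-\mathsf Ej(\xi)\|\le2\delta+2\Lambda\big(\sigma(p)-\langle p,b(\xi)\rangle\big)+\eta.\tag{3.5}
$$

Put $\theta:=\eta/3$ and $\rho(z):=(\|z\|^2+\theta^2r^2)^{1/2}$. Then $\rho$ is $C^1$ and $\|\rho'\|\le1$.

Let $\Xi$ be the set of uniform limits of finitely valued Borel maps $[0,1]\to M$, with the uniform metric $d_\infty$. This space is complete. Each $\xi\in\Xi$ has relatively compact range, and is a uniform limit of finitely valued Borel maps with values in that range.

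Consider the following functionals $G$ on $\Xi$, each with an associated number $\gamma_G$:

$$
\begin{array}{lll}
G(\xi)=\mathsf Eh(\xi),&\gamma_G=-c&(h\in\mathcal H),\\[2pt]
G(\xi)=\langle q,\mathsf Ej(\xi)\rangle,&\gamma_G=\sigma(q)&(q\in A),\\[2pt]
G_0(\xi)=\mathsf E\rho\big(j(\xi)-\mathsf Ej(\xi)\big)+2\Lambda\langle p,\mathsf Ej(\xi)\rangle,\quad&\gamma_{G_0}=2\delta+2\Lambda\sigma(p).&
\end{array}
$$

They have a common Lipschitz constant $L_1$, and the numbers $\gamma_G$ are bounded. Order $\Xi\times[0,r]$ by declaring $(\xi,s)\preceq(\xi',s')$ if

$$
d_\infty(\xi,\xi')\le s'-s\quad\text{and}\quad G(\xi')-G(\xi)\le(\gamma_G+\theta)(s'-s)\ \text{ for all }G.
$$

Every chain is a Cauchy net, and its limit is an upper bound. So there is a maximal element $(\xi,s)\succeq(u,0)$, where $u$ also denotes the constant map. We show that $s=r$.

Suppose $s<r$. Choose $\kappa>0$ such that $\kappa(2L+1+L_1+|\gamma_G|)\le\theta$ for all $G$. Let $P$ be the closed convex hull of the range of $j(\xi)$, a compact set. By continuity of $\rho'$, we can choose $t>0$ such that $s+(1+\kappa)t\le r$ and

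$$
\|\rho'(z+z')-\rho'(z)\|\le\kappa\qquad(z\in P-P,\ \|z'\|\le2Lt).\tag{3.6}
$$

Take a finitely valued Borel map $\xi_0$, with values in the range of $\xi$, such that $d_\infty(\xi_0,\xi)\le\kappa t$. Say it takes the value $u_i$ on a set $\Omega_i$ of measure $\lambda_i$. Since $d(u,u_i)\le s$, we have $(u_i,t)\in\mathcal P$. Put

$$
\pi_i:=\rho'\big(j(u_i)-\mathsf Ej(\xi_0)\big),\qquad p_i:=\pi_i-\sum_k\lambda_k\pi_k.
$$

Then $\|p_i\|\le2$ and $\sum_i\lambda_ip_i=0$.

Choose $w_i\in C\cap W(u_i,t)$. There is a $\kappa$-admissible trial $\zeta_i$ at $(u_i,t)$ whose mean velocity $b_i$ satisfies

$$
|\langle b_i-w_i,q\rangle|\le\kappa\quad\text{for }q\in A\cup\{p_i+2\Lambda p\}.
$$

Subdivide each $\Omega_i$ of positive measure to define a finitely valued map $\xi_1$ whose conditional distribution on $\Omega_i$ is that of $\zeta_i$. On the null sets $\Omega_i$, put $\xi_1=\xi_0$. Then $d_\infty(\xi_0,\xi_1)\le t$, and the functionals of the first two kinds satisfy

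$$
G(\xi_1)-G(\xi_0)\le(\gamma_G+\kappa)t.
$$

For $G_0$, the argument of $\rho$ changes by at most $2Lt$. By (3.6),

$$
\begin{aligned}
\frac{G_0(\xi_1)-G_0(\xi_0)}t
&\le\sum_i\lambda_i\Big\langle\pi_i,\,b_i-\sum_k\lambda_kb_k\Big\rangle+2\Lambda\sum_i\lambda_i\langle p,b_i\rangle+2L\kappa\\
&=\sum_i\lambda_i\langle p_i+2\Lambda p,b_i\rangle+2L\kappa\\
&\le\sum_i\lambda_i\big(\langle w_i-w_0,p_i\rangle+2\Lambda\langle w_i,p\rangle\big)+(2L+1)\kappa\\
&\le2\delta+2\Lambda\sigma(p)+(2L+1)\kappa.
\end{aligned}
$$

The third line uses $\sum_i\lambda_ip_i=0$, and the fourth uses (3.3) and $\|p_i\|\le2$. Thus, for every $G$,

$$
G(\xi_1)-G(\xi)\le\big(\gamma_G+(2L+1+L_1)\kappa\big)t\le(\gamma_G+\theta)(1+\kappa)t.
$$

Also $d_\infty(\xi,\xi_1)\le(1+\kappa)t$. So $(\xi_1,s+(1+\kappa)t)$ lies strictly above $(\xi,s)$, a contradiction.

Hence $(u,0)\preceq(\xi,r)$. In particular $\xi$ takes values in $\mathbf B[u,r]$. Since $\rho\ge\|\cdot\|$ and $\rho(0)=\theta r$, it satisfies the admissibility inequalities, (3.4) and (3.5) with $2\theta$ in place of $\eta$. A sufficiently close finitely valued approximation with values in its range proves the claim.

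*Step 4: Conclusion.* Let $\xi$ be an $\eta$-admissible trial at $(u,r)$, and put $a:=\mathsf E\|j(\xi)-\mathsf Ej(\xi)\|$. By (3.1), for all $x\in M$ and $h\in\mathcal H$,

$$
h(x)\le\mathsf Eh(\xi)+\mathsf E\|j(x)-j(\xi)\|\le\psi(u)-(c-\eta)r+\|j(x)-\mathsf Ej(\xi)\|+a.
$$

Maximize over $h$, and then average over the values $x$ of $\xi$. Since $\psi=\langle e^*,j\rangle$, this gives

$$
\langle e^*,b(\xi)\rangle\le-c+\eta+2a/r.\tag{3.7}
$$

Let $\alpha>0$. The set $\{w\in C:\langle w_0-w,p\rangle\ge\alpha\}$ is a proper weak$^*$ compact convex subset of $C$. By minimality it misses $W(u,r)$ for some $(u,r)\in\mathcal P$.

For this pair, take the trials from Step 3. Let $w$ be a weak$^*$ cluster point of their mean velocities as $\eta\downarrow0$ and $A$ increases. Then $w\in W(u,r)$, and $w\in C$ by (3.4) and separation. Therefore $\langle w_0-w,p\rangle<\alpha$. From (3.5) and (3.7),

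$$
\langle w,e^*\rangle\le-c+4\delta+4\Lambda\alpha.
$$

Together with (3.3), this yields

$$
\langle w_0,e^*\rangle\le-c+(4+\|e^*\|)(\delta+\Lambda\alpha).
$$

Let first $\alpha\downarrow0$ and then $\delta\downarrow0$. We get $\langle w_0,e^*\rangle\le-c$, and consequently

$$
\sigma(e^*)\le\langle w_0,p\rangle+L\|p-e^*\|\le-c+2L\|p-e^*\|.
$$

The points $p$ of Fréchet differentiability are dense, so $\sigma(e^*)\le-c$.

Finally, $C$ meets $W(\bar x,R)$. Hence for each $\varepsilon>0$ some trial $\xi$ at $(\bar x,R)$ satisfies

$$
\mathsf E\psi(\xi)-\psi(\bar x)=R\langle e^*,b(\xi)\rangle\le-(c-\varepsilon)R.
$$

This proves the theorem. ∎

The next result is a fuzzy chain rule with the error measured in norm.

**Theorem 3.2.** *Assume* (A). *Let $f\in{\rm Lip}(\mathbb X,\mathbb Y)$, let $g:\mathbb Y\to\mathbb R$ be continuous and convex, and let $x\in{\rm dom}(f)$ and $x^*\in\mathbb X^*$ satisfy $|\nabla(g\circ f-x^*)|(x)<c$. Then for every $\varepsilon>0$ there are*

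$$
u\in\mathbf B(x,\varepsilon)\cap{\rm dom}(f),\qquad y^*\in\partial_\varepsilon g(f(x)),\qquad u^*\in\widehat\partial\langle y^*,f\rangle(u)
$$

*with $\|u^*-x^*\|<c$. In particular,*

$$
\widehat\partial(g\circ f)(x)\subseteq\bigcup\big\{\widehat\partial\langle y^*,f\rangle(u):u\in\mathbf B(x,\varepsilon)\cap{\rm dom}(f),\ y^*\in\partial_\varepsilon g(f(x))\big\}+\varepsilon\mathbf B_{\mathbb X^*}.
$$

*Proof.* Put $Q:=\partial_\varepsilon g(f(x))$. By Lemma 2.1, it suffices to find $y^*\in Q$ and $u\in\mathbf B(x,\varepsilon)\cap{\rm dom}(f)$ with

$$
|\nabla(\langle y^*,f\rangle-x^*)|(u)<c.\tag{3.8}
$$

Choose $c_1\in(0,c)$ such that $x$ is a local minimizer of $g\circ f-x^*+c_1\|\cdot-x\|$. Since $g$ is locally Lipschitz, $\partial g(y)\subseteq Q$ for all $y$ near $f(x)$. For these $y$,

$$
g(y)-g(f(x))\le\max_{y^*\in Q}\langle y^*,y-f(x)\rangle.\tag{3.9}
$$

Suppose that $\mathbb X^*$ is Asplund. For small $R\in(0,\varepsilon)$, put $M:={\rm dom}(f)\cap\mathbf B[x,R]$ and

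$$
\mathcal H:=\big\{\langle y^*,f(\cdot)-f(x)\rangle-\langle x^*,\cdot-x\rangle:y^*\in Q\big\}.
$$

This family is convex and pointwise compact. It satisfies (3.1) with $j$ a multiple of the inclusion of $M$ in $\mathbb X$. Its maximum $\psi$ vanishes at $x$, and $\psi\ge-c_1R$ on $M$ by (3.9). Thus the conclusion of Theorem 3.1 fails, and so does its slope assumption. This is (3.8).

Suppose instead that $\mathbb Y$ is Asplund, in which case the argument is standard. Apply Lemma 2.1 in $\mathbb X\times\mathbb Y$ to the indicator of ${\rm gph}(f)$ and the function

$$
(x',y')\mapsto g(y')-\langle x^*,x'\rangle+c_1\|x'-x\|.
$$

Using Lemma 2.6 with $K=\{0\}$, we obtain for small $\eta>0$ a point $u\in\mathbf B(x,\eta)$ and functionals $y^*\in Q$, $v^*\in\mathbb Y^*$, $u^*\in\widehat\partial\langle v^*,f\rangle(u)$ with $\|u^*-x^*\|\le c_1+\eta$ and $\|v^*-y^*\|\le\eta$. If $L$ is a Lipschitz constant of $f$ near $x$, the slope in (3.8) is at most $c_1+(1+L)\eta$. This is less than $c$ for small $\eta$. ∎

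We translate the chain rule into coderivatives.

**Lemma 3.1.** *Assume* (A). *Let $f\in{\rm Lip}(\mathbb X,\mathbb Y)$, let $K$ be a closed convex cone, and put $F:=f+K$ and $\psi_y:=\mathbf d(y,F(\cdot))$ for $y\in\mathbb Y$. Suppose that $x\in{\rm dom}(f)$ and $|\nabla(\psi_y-x^*)|(x)<c$. Then for every $\varepsilon>0$ there are $(u,v)\in{\rm gph}(F)$, $y^*\in\mathbf B_{\mathbb Y^*}$ and $u^*\in\widehat D^*F(u,v)(y^*)$ with*

$$
\|u-x\|<\varepsilon,\qquad\|v-y\|<\psi_y(x)+\varepsilon,\qquad\|u^*-x^*\|<c.
$$

*If $\psi_y(x)>0$, one can also require $\|y^*\|>1-\varepsilon$.*

*Proof.* Put $a:=\psi_y(x)$ and $g:=\mathbf d(\cdot-y,-K)$, so that $\psi_y=g\circ f$. Fix $c_1<c$ larger than the given slope, and let $\eta>0$ be small. Theorem 3.2 gives $u_0\in\mathbf B(x,\eta^2)$ and $y_0^*\in\partial_{\eta^2}g(f(x))$ with $|\nabla(\langle y_0^*,f\rangle-x^*)|(u_0)<c_1$.

Since $g$ is $1$-Lipschitz and vanishes on $y-K$, we have $\|y_0^*\|\le1$ and

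$$
\langle y_0^*,f(x)+k-y\rangle\ge a-\eta^2\qquad(k\in K).\tag{3.10}
$$

Hence $y_0^*\in K^+$. Choose $k_0\in K$ with $\|f(x)+k_0-y\|\le a+\eta^2$. Taking $k=0$ and $k=k_0$ in (3.10) gives

$$
\langle y_0^*,k_0\rangle\le2\eta^2,\qquad\|y_0^*\|\ge\frac{a-\eta^2}{a+\eta^2}.
$$

Apply Lemma 2.2, and normalize the resulting functional if its norm exceeds $1$. We obtain $k\in K$ and $y^*\in K^+\cap\mathbf B_{\mathbb Y^*}$ with

$$
\langle y^*,k\rangle=0,\qquad\|k-k_0\|\le2\eta,\qquad\|y^*-y_0^*\|\le4\eta.
$$

For small $\eta$, the slope of $\langle y^*,f\rangle-x^*$ at $u_0$ is less than $c$. Lemma 2.1 gives $u\in\mathbf B(u_0,\eta)$ and $u^*\in\widehat\partial\langle y^*,f\rangle(u)$ with $\|u^*-x^*\|<c$. Put $v:=f(u)+k$ and apply Lemma 2.6. The remaining estimates hold once $\eta$ is small enough. ∎

Two more lemmas prepare the counterexamples. Let $\mathcal I$ be the countable set of finite sequences of positive rationals, including the empty sequence $\emptyset$. Write $k\preceq l$ if $k$ is an initial segment of $l$. The *children* of $k$ are the sequences $(k,q)$ obtained by appending one term. Put $[k\preceq l]:=1$ if $k\preceq l$, and $[k\preceq l]:=0$ otherwise.

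**Lemma 3.2.** *Let $\varepsilon>0$.*

(i) *If $\mathbb Y$ is not Asplund, there are bounded families $y_k\in\mathbb Y$ and $y_k^*\in\mathbf B_{\mathbb Y^*}$ such that $|\langle y_l^*,y_k\rangle-[k\preceq l]|\le\varepsilon$ for all $k,l\in\mathcal I$.*

(ii) *If $\mathbb Z$ is a Banach space whose dual is not Asplund, there are bounded families $z_k\in\mathbb Z$ and $z_k^*\in\mathbb Z^*$ such that $|\langle z_k^*,z_l\rangle-[k\preceq l]|\le\varepsilon$ for all $k,l\in\mathcal I$.*

*Proof.* (i) Enumerate the positive rationals as $r_1,r_2,\dots$. Assign binary words by $s(\emptyset):=\emptyset$ and $s((k,r_n)):=s(k)0^n1$. With the notation of Lemma 2.4, take $y_k:=x_{s(k)}$ and any $y_l^*\in\Delta_{s(l)1}$. Then $y_l^*\in\Delta_{s(k)}$ exactly when $k\preceq l$.

(ii) Apply (i) to $\mathbb Z^*$ with $\varepsilon/3$, obtaining $a_k\in\mathbb Z^*$ and $a_k^*\in\mathbf B_{\mathbb Z^{**}}$. Enumerate $\mathcal I$ as $k_0=\emptyset,k_1,\dots$, with each node after its parent. We choose $\pi(k_m)\in\mathcal I$, $z_{k_m}^*$ and $z_{k_m}$ by induction on $m$.

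For $m=0$, put $\pi(\emptyset):=\emptyset$ and $z_\emptyset^*:=a_\emptyset$. For $m\ge1$, let $k^-$ be the parent of $k_m$. An infinite bounded family in $\mathbb R^m$ has two members as close as we wish. So there are two distinct children $\pi(k_m)$ and $\pi'(k_m)$ of $\pi(k^-)$, neither used before, such that

$$
z_{k_m}^*:=a_{\pi(k_m)}-a_{\pi'(k_m)}\quad\text{satisfies}\quad|\langle z_{k_m}^*,z_{k_i}\rangle|\le\varepsilon\quad(i<m).\tag{3.11}
$$

In either case, Goldstine's theorem then provides $z_{k_m}\in\mathbf B_{\mathbb Z}$ with

$$
|\langle z_{k_i}^*,z_{k_m}\rangle-\langle a_{\pi(k_m)}^*,z_{k_i}^*\rangle|\le\varepsilon/3\qquad(i\le m).
$$

The initial segments of $\pi(k_m)$ are exactly the nodes $\pi(k)$ with $k\preceq k_m$, and all the chosen nodes are distinct. Hence $\langle a_{\pi(k_m)}^*,z_{k_i}^*\rangle$ is within $2\varepsilon/3$ of $[k_i\preceq k_m]$. This proves the estimate for $\langle z_{k_i}^*,z_{k_m}\rangle$ when $i\le m$. For $i>m$ we have $k_i\not\preceq k_m$, and (3.11) applies. ∎

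**Lemma 3.3.** *Suppose that neither $\mathbb Z^*$ nor $\mathbb Y$ is Asplund. Then there are a closed set $M\subseteq\mathbb Z$ containing $0$, a Lipschitz mapping $f_0:M\to\mathbb Y$ with $f_0(0)=0$, a nonempty weak$^*$ compact convex set $Q\subseteq\mathbb Y^*$, a vector $\hat y\in\mathbb Y$ and $c_0>0$ such that*

(a) $\frac12\le\langle b,\hat y\rangle\le2$ *for all $b\in Q$;*

(b) $\max_{b\in Q}\langle b,f_0(z)\rangle\ge0$ *for all $z\in M$;*

(c) $|\nabla\langle b,f_0\rangle|(z)\ge c_0$ *for all $b\in Q$ and $z\in M$.*

*Proof.* Take the families of Lemma 3.2 with $\varepsilon=1/20$. Let $(e_k)$ be the unit vector basis of $\ell_1(\mathcal I)$. For $k=(q_1,\dots,q_n)$ and $s\ge0$, put

$$
t(k,s):=q_1e_\emptyset+q_2e_{(q_1)}+\dots+q_ne_{(q_1,\dots,q_{n-1})}+se_k.
$$

Let $\mathsf T$ be the closure of the set of these points. Define bounded linear operators $J:\ell_1(\mathcal I)\to\mathbb Z$ and $\Phi:\ell_1(\mathcal I)\to\mathbb Y$ by

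$$
Je_k:=z_k,\qquad\Phi e_k:=y_k-\tfrac12y_\emptyset.
$$

We first show that $J$ is bi-Lipschitz on $\mathsf T$. Let $w:=t(k,s)-t(l,s')$, and let $m$ be the longest common initial segment of $k$ and $l$. Then $w=\gamma e_m+w_1-w_2$, where $w_1$ and $w_2$ are nonnegative and supported on $\{k':m\prec k'\preceq k\}$ and $\{k':m\prec k'\preceq l\}$ respectively.

Put $A_i:=\|w_i\|_1$ and $N:=\sup_k\|z_k^*\|$. Test $Jw$ against $z_m^*$, and against $z_{k'}^*$ for the children $k'$ of $m$ leading to $k$ and to $l$, when these exist. Each of the numbers $|\gamma+A_1-A_2|$, $A_1$ and $A_2$ is then at most $N\|Jw\|+\|w\|_1/20$. Therefore

$$
\|w\|_1=|\gamma|+A_1+A_2\le|\gamma+A_1-A_2|+2A_1+2A_2\le5N\|Jw\|+\tfrac14\|w\|_1.
$$

So $J$ is bi-Lipschitz on $\mathsf T$, and $M:=J(\mathsf T)$ is closed.

Put $f_0:=\Phi\circ(J|_{\mathsf T})^{-1}$ and $\hat y:=y_\emptyset$. Let $Q$ be the weak$^*$ closed convex hull of $\{y_l^*:l\in\mathcal I\}$. Then $|\langle b,\hat y\rangle-1|\le1/20$ on $Q$, which gives (a).

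If $k'\preceq k$, then $\langle y_k^*,\Phi e_{k'}\rangle\ge\frac{19}{20}-\frac{21}{40}>0$. Hence $\langle y_k^*,\Phi t(k,s)\rangle\ge0$, and (b) follows by continuity.

For (c), let $k_1,\dots,k_{10}$ be distinct children of one node. At most one of them is an initial segment of a given $l$, so $\sum_i\langle y_l^*,y_{k_i}\rangle\le3/2$. This inequality extends to every $b\in Q$. Thus, for fixed $b\in Q$, all but at most nine children $k'$ of any given node satisfy

$$
\langle b,\Phi e_{k'}\rangle\le\tfrac3{20}-\tfrac{19}{40}<-\tfrac14.\tag{3.12}
$$

Let $t\in\mathsf T$ and $r>0$. Choose $t(k,s)$ within $r^2$ of $t$. Then choose a positive rational $q$ within $r^2$ of $s$ such that $k':=(k,q)$ satisfies (3.12). The point

$$
t_r:=t(k',r)=t(k,q)+re_{k'}
$$

lies in $\mathsf T$, and $\|t_r-t-re_{k'}\|_1\le2r^2$. Consequently

$$
\|Jt_r-Jt\|\le\|J\|(r+2r^2),\qquad\langle b,\Phi t_r-\Phi t\rangle\le-r/4+2\|b\|\|\Phi\|r^2.
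$$

Letting $r\downarrow0$ proves (c) with $c_0:=1/(4\|J\|)$. ∎

We can now prove the main result.

**Theorem 3.3.** *Let $\mathbb X$ and $\mathbb Y\ne\{0\}$ be Banach spaces. The following statements are equivalent. In* (ii)–(iv), *the assertion is made for every closed convex cone $K\subseteq\mathbb Y$, every $f\in{\rm Lip}(\mathbb X,\mathbb Y)$ and every $\bar x\in\mathbf S_K(f)$, with $F:=f+K$.*

(i) *$\mathbb X$ is Asplund, and at least one of $\mathbb X^*$ and $\mathbb Y$ is Asplund.*

(ii) *If* (1.1) *holds, then for all $x\in\mathbf S_K(f)\cap\mathbf B(\bar x,\delta)$ and $\varepsilon>0$,*

$$
\widehat{\mathbf N}(\mathbf S_K(f),x)\cap\mathbf B_{\mathbb X^*}\subseteq\bigcup\big\{\widehat D^*F(u,v)(\tau\mathbf B_{\mathbb Y^*}):(u,v)\in{\rm gph}(F)\cap\mathbf B((x,0),\varepsilon)\big\}+\varepsilon\mathbf B_{\mathbb X^*}.
$$

(iii) *If $f(x)\le_K0$ is metrically subregular at $\bar x$, then it satisfies the fuzzy* **BCQ** *at $\bar x$.*

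(iv) *$F$ is metrically regular at $(\bar x,0)$ whenever there are $c,\delta>0$ such that*

$$
\|u^*\|\ge c\|y^*\|\quad\text{for all }(u,v)\in{\rm gph}(F)\cap\mathbf B((\bar x,0),\delta)\text{ and }u^*\in\widehat D^*F(u,v)(y^*).\tag{3.13}
$$

*Under* (i), *the regularity in* (iv) *holds with constant $1/c$.*

*Proof.* (i)⇒(ii): Let $x^*\in\widehat{\mathbf N}(\mathbf S_K(f),x)\cap\mathbf B_{\mathbb X^*}$. By (2.1) and (1.1), $x^*/\tau\in\widehat\partial\psi_0(x)$. Apply Lemma 3.1 to $x^*/\tau$ with $y=0$, $c=\varepsilon/\tau$ and accuracy $\varepsilon/2$. Multiplying the resulting functionals by $\tau$ gives (ii).

(ii)⇒(iii): This follows by positive homogeneity.

(i)⇒(iv): Assume (3.13), and let $L$ be a Lipschitz constant of $f$ near $\bar x$. For $x\in{\rm dom}(f)$ near $\bar x$ we have $\psi_y(x)\le L\|x-\bar x\|+\|y\|$. So there is $\delta_1>0$ such that

$$
\|x-\bar x\|+\|y\|+\psi_y(x)<\delta\quad\text{for }x\in{\rm dom}(f)\cap\mathbf B(\bar x,\delta_1),\ \|y\|<\delta_1.
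$$

For such $x$ and $y$,

$$
\psi_y(x)>0\ \Longrightarrow\ |\nabla\psi_y|(x)\ge c.\tag{3.14}
$$

Indeed, if the slope were less than some $c'<c$, Lemma 3.1 with $x^*=0$ would give a coderivative element with $\|u^*\|<c'$ and $\|y^*\|>1-\varepsilon$. For small $\varepsilon$ this contradicts (3.13).

Now let $x_0\in{\rm dom}(f)$ and $y$ be so close to $\bar x$ and $0$ that $\|y\|<\delta_1$ and $\|x_0-\bar x\|+\psi_y(x_0)/c<\delta_1$. Take $\lambda$ slightly larger than $\psi_y(x_0)/c$. Ekeland's principle gives $x\in{\rm dom}(f)$ with

$$
\|x-x_0\|\le\lambda,\qquad|\nabla\psi_y|(x)\le\psi_y(x_0)/\lambda<c.
$$

By (3.14), $y\in F(x)$. Hence $\mathbf d(x_0,F^{-1}(y))\le\psi_y(x_0)/c$.

It remains to show that both (iii) and (iv) fail when (i) fails. These statements are unaffected by equivalent renormings. We may therefore write $\mathbb X=\mathbb Z\times\mathbb R$, where $\mathbb Z$ is a closed hyperplane.

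*Case 1: $\mathbb X$ is not Asplund.* Give $\mathbb Z$ a nowhere Fréchet differentiable norm, and put

$$
\varphi_0(z,\alpha):=\min\{\alpha,0\}-|\alpha|\,\|z\|,\qquad\varphi_1(z,\alpha):=\varphi_0(z,\alpha)+\alpha.\tag{3.15}
$$

A continuous concave function is Fréchet differentiable wherever it has a Fréchet subgradient. Apply this in the variable $z$ when $\alpha\ne0$, and in the variable $\alpha$ when $\alpha=0$. It follows that $\widehat\partial\varphi_0$ and $\widehat\partial\varphi_1$ are empty everywhere.

Choose unit vectors $y_0\in\mathbb Y$ and $y_0^*\in\mathbb Y^*$ with $\langle y_0^*,y_0\rangle=1$. Put $K:=\{y:\langle y_0^*,y\rangle\ge0\}$, $f_i:=\varphi_iy_0$ and $F_i:=f_i+K$. By Lemma 2.6, all Fréchet normals to the graphs of $F_0$ and $F_1$ are zero.

For $\|z\|<1/2$, we have $\varphi_1\le0$ if $\alpha\le0$, and $\varphi_1\ge\alpha/2$ if $\alpha>0$. So $f_1(x)\le_K0$ is metrically subregular at $0$, and $(0,1)$ is a Fréchet normal to its solution set there. Thus (iii) fails.

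The multifunction $F_0$ satisfies (3.13). Suppose it were metrically regular at $(0,0)$ with constant $\tau$. Fix a small $\alpha>0$ and take $y=-sy_0$. For small $s>0$ there would be a point $x_s$ within $2\tau s$ of $(0,\alpha)$ with $\varphi_0(x_s)\le-s$. But $|\varphi_0(x_s)|\le4\alpha\tau s$ for small $s$. This is impossible when $4\alpha\tau<1$, so (iv) fails.

*Case 2: Neither $\mathbb X^*$ nor $\mathbb Y$ is Asplund.* Then $\mathbb Z^*$ is not Asplund. Take the objects of Lemma 3.3, and put

$$
K:=\{y:\langle b,y\rangle\ge0\text{ for all }b\in Q\},\qquad N:=\sup_{b\in Q}\|b\|.
$$

By (a), the cone $\mathbb R_+Q$ is weak$^*$ closed, so $K^+=\mathbb R_+Q$.

Regard $f_0$ as a mapping on $M\times\mathbb R$ independent of $\alpha$. By Lemma 2.6 and (c), $F_0:=f_0+K$ satisfies (3.13) with $c=c_0/N$. By (a) and (b), $F_0^{-1}(-s\hat y)=\emptyset$ for every $s>0$. Thus (iv) fails at $(0,0)$.

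Finally, put $f_1(z,\alpha):=f_0(z)+\alpha\hat y$ on $M\times\mathbb R$. If $a:=\mathbf d(f_1(z,\alpha),-K)$, then $\langle b,f_1(z,\alpha)\rangle\le Na$ for all $b\in Q$. By (a), $(z,\alpha-2Na)\in\mathbf S_K(f_1)$. So the inequality is metrically subregular at $0$.

By (a) and (b), its solution set lies in $\{\alpha\le0\}$. Hence $(0,1)\in\widehat{\mathbf N}(\mathbf S_K(f_1),0)$. On the other hand, let $(z^*,\beta)$ belong to a Fréchet coderivative of $f_1+K$ at any point. The multiplier has the form $\lambda b$ with $\lambda\ge0$ and $b\in Q$. Lemma 2.6 and (c) give

$$
\beta=\lambda\langle b,\hat y\rangle\le2\lambda,\qquad\|z^*\|\ge c_0\lambda.
$$

All these elements lie in the closed set $\{(z^*,\beta):\|z^*\|\ge c_0\beta/2\}$, which does not contain $(0,1)$. Thus (iii) fails. ∎

**Remark 3.1.** In any Banach spaces, metric regularity with constant $\tau$ implies (3.13) with $c=1/\tau$; see [12, Theorem 1.54]. Under (A), the infimum of the regularity constants of $f+K$ is therefore exactly the reciprocal of the supremum of the constants $c$ in (3.13).

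**Remark 3.2.** Theorem 3.2 of [20] is stated for Asplund range spaces, but the example used there for the converse takes values in $\mathbb X^2$, which is not Asplund. Case 1 above, with $\mathbb Y=\mathbb R$, supplies an example within the stated class.

## 4 Applications to Multiplier Rules and Infinite Systems of Inequalities

We first pass to the limiting **BCQ** introduced in [20]. The assumption on $\mathbb Y$ in the next theorem holds for every separable space, including $C[0,1]$ and $L^1[0,1]$.

**Theorem 4.1.** *Let $\mathbb X$ and $\mathbb X^*$ be Asplund, and let $\mathbf B_{\mathbb Y^*}$ be weak$^*$ sequentially compact. Let $K\subseteq\mathbb Y$ be a closed convex cone, let $f\in{\rm Lip}(\mathbb X,\mathbb Y)$ satisfy* (1.1), *and put $F:=f+K$. Then*

$$
\mathbf N(\mathbf S_K(f),x)\subseteq D^*F(x,0)(\mathbb Y^*)\quad\text{for all }x\in\mathbf S_K(f)\cap\mathbf B(\bar x,\delta).
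$$

*Proof.* Let $x^*$ be the weak$^*$ limit of $x_n^*\in\widehat{\mathbf N}(\mathbf S_K(f),x_n)$, where $x_n\to x$. The sequence $(x_n^*)$ is bounded. Theorem 3.3(ii) gives $(u_n,v_n)\to(x,0)$ in ${\rm gph}(F)$, a bounded sequence $(y_n^*)$, and $u_n^*\in\widehat D^*F(u_n,v_n)(y_n^*)$ with $\|u_n^*-x_n^*\|\to0$. A subsequence of $(y_n^*)$ has a weak$^*$ limit $y^*$, and then $x^*\in D^*F(x,0)(y^*)$. ∎

The following multiplier rule needs no assumption on the range.

**Theorem 4.2.** *Let $\mathbb X$ and $\mathbb X^*$ be Asplund and $\mathbb Y$ any Banach space. Let $K\subseteq\mathbb Y$ be a closed convex cone, and let $f\in{\rm Lip}(\mathbb X,\mathbb Y)$ satisfy* (1.1). *Suppose that $\bar x$ is a local minimizer on $\mathbf S_K(f)$ of a locally Lipschitz function $\varphi:\mathbb X\to\mathbb R$, with Lipschitz constant $\ell$ near $\bar x$. Then for every $\varepsilon>0$ there are $u\in\mathbf B(\bar x,\varepsilon)\cap{\rm dom}(f)$ and $y^*\in K^+$ such that*

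$$
\|y^*\|\le\ell\tau,\qquad-\varepsilon\le\langle y^*,f(\bar x)\rangle\le0,\qquad0\in\widehat\partial\big(\varphi+\langle y^*,f\rangle\big)(u)+\varepsilon\mathbf B_{\mathbb X^*}.
$$

*Proof.* The point $\bar x$ is a local minimizer of $\varphi+\ell\,\mathbf d(\cdot,\mathbf S_K(f))$, and hence of $\varphi+\ell\tau\,\mathbf d(f(\cdot),-K)$. Apply Theorem 3.2 to the mapping $(\varphi,f)$ and to $g(a,y):=a+\ell\tau\,\mathbf d(y,-K)$. Every element of $\partial_\varepsilon g(\varphi(\bar x),f(\bar x))$ has the form $(1,y^*)$, where $y^*\in K^+$ satisfies the first two conditions. ∎

The example in Case 2 of Theorem 3.3 is defined on a proper closed subset of $\mathbb X$. For classical systems of inequalities, the characterization persists with data defined on the whole space.

Let $T$ be a compact Hausdorff space. By a *Lipschitz system* we mean

$$
\phi(x,t)\le0\qquad(t\in T),
$$

where $\phi:\mathbb X\times T\to\mathbb R$ is continuous in $t$, and locally Lipschitz in $x$ uniformly in $t$. Let $\mathbf S$ be its solution set. The system has an *error bound* at $\bar x\in\mathbf S$ with constant $\tau$ if

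$$
\mathbf d(x,\mathbf S)\le\tau\max_{t\in T}\max\{\phi(x,t),0\}\quad\text{for all }x\text{ near }\bar x.
$$

For a nonnegative Radon measure $\mu$ on $T$, put $\phi_\mu:=\int_T\phi(\cdot,t)\,d\mu(t)$.

**Theorem 4.3.** *For a Banach space $\mathbb X$, the following statements are equivalent.*

(i) *$\mathbb X$ and $\mathbb X^*$ are Asplund.*

(ii) *Whenever a Lipschitz system has an error bound at $\bar x$ with constant $\tau$, for all $x^*\in\widehat{\mathbf N}(\mathbf S,\bar x)$ and $\varepsilon>0$ there are $u\in\mathbf B(\bar x,\varepsilon)$ and a nonnegative Radon measure $\mu$ such that $\mu(T)\le\tau\|x^*\|$, $\phi_\mu(\bar x)\ge-\varepsilon$ and*

$$
x^*\in\widehat\partial\phi_\mu(u)+\varepsilon\mathbf B_{\mathbb X^*}.\tag{4.1}
$$

(iii) *Whenever a Lipschitz system with $T=[0,1]$ has an error bound at $\bar x$, for all $x^*\in\widehat{\mathbf N}(\mathbf S,\bar x)$ and $\varepsilon>0$ there are $u\in\mathbb X$ and a nonnegative Radon measure $\mu$ satisfying* (4.1).

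*Proof.* (i)⇒(ii): Let $K$ be the nonnegative cone of $C(T)$. Put $f(x):=\phi(x,\cdot)$ and $g:=\tau\|x^*\|\,\mathbf d(\cdot,-K)$. By (2.1) and the error bound, $x^*\in\widehat\partial(g\circ f)(\bar x)$. Now apply Theorem 3.2 and the Riesz representation theorem.

The implication (ii)⇒(iii) is clear.

(iii)⇒(i): If $\mathbb X$ is not Asplund, the system $\phi(x,t):=\varphi_1(x)$ from (3.15) violates (iii).

Suppose that $\mathbb X^*$ is not Asplund. Write $\mathbb X=\mathbb Z\times\mathbb R$ and apply Lemma 3.3 with $\mathbb Y=\ell_1$. The set $Q$ is convex, and is compact and metrizable in the weak$^*$ topology. Mapping the Cantor set onto $Q$ and interpolating linearly on the gaps gives a weak$^*$ continuous surjection $b:[0,1]\to Q$.

The mapping $z\mapsto\langle b(\cdot),f_0(z)\rangle$ is Lipschitz from $M$ into $C[0,1]$. By Lemma 2.5 it has an extension $H:\mathbb Z\to C[0,1]$ with some Lipschitz constant $L$. Define

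$$
\phi((z,\alpha),t):=\alpha+H(z)(t)+(L+1)\,\mathbf d(z,M).
$$

Decreasing $\alpha$ shows that this system has a global error bound with constant $1$. By Lemma 3.3(b), $\max_tH(z)(t)\ge-L\,\mathbf d(z,M)$, so $\mathbf S\subseteq\{\alpha\le0\}$. Since $\phi(0,\cdot)=0$, we get $(0,1)\in\widehat{\mathbf N}(\mathbf S,0)$.

For a probability measure $\nu$ on $[0,1]$, consider

$$
h_\nu(z):=\int H(z)\,d\nu+(L+1)\,\mathbf d(z,M).
$$

Outside $M$ the distance function has slope $1$, so $|\nabla h_\nu|\ge1$ there. On $M$ the function $h_\nu$ equals $\langle b_\nu,f_0\rangle$, where the weak$^*$ integral $b_\nu:=\int b\,d\nu$ belongs to $Q$. So $|\nabla h_\nu|\ge c_0$ on $M$, by Lemma 3.3(c).

It follows that, for all $u$ and $\mu\ge0$, every $(z^*,\beta)\in\widehat\partial\phi_\mu(u)$ satisfies

$$
\beta=\mu([0,1]),\qquad\|z^*\|\ge\min\{1,c_0\}\,\beta.
$$

These elements stay a fixed positive distance from $(0,1)$, contrary to (iii). ∎

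**Remark 4.1.** The last example applies to $\mathbb X=c_0$. All its constraints decrease at unit rate in one fixed direction, and $0$ minimizes the linear function $-\alpha$ over its solution set. Nevertheless, the Fréchet subgradients of all the Lagrangians $-\alpha+\phi_\mu$ are bounded away from zero on the whole space. Thus the weak$^*$ neighbourhoods in fuzzy estimates such as those of [14] cannot be replaced by norm balls in general Asplund spaces.

## Conclusion

For Lipschitz conic inequalities with convex cones, the fuzzy **BCQ** under metric subregularity and the coderivative criterion for metric regularity are valid for exactly the same pairs of spaces. The domain must be Asplund, and either its dual or the range must be Asplund as well. On reflexive domains, these results, the fuzzy chain rule and the approximate Lagrange multiplier rule therefore hold for constraints with values in any Banach space.

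For mappings defined on the whole domain space, Theorem 4.3 settles the range $C[0,1]$. We do not know whether, when $\mathbb X^*$ is not Asplund, everywhere defined counterexamples exist for every non-Asplund range.
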